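# Tight Equivalence-Query Bounds for Properly Learning Two Rectangles in the Plane and k Boxes in Each Fixed Dimension d ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Ameur proved that unions of two axis-parallel rectangles over $[0,n-1]^2$ are properly learnable with $O(\log^2 n)$ equivalence queries. We find the optimal number of queries, up to a constant factor, in every fixed dimension $d\ge 2$. It is $\Theta(\log n)$ for $d=2$ and $\Theta(n^{d-2})$ for $d\ge3$. For fixed $d\ge 3$ we also settle the problem for every fixed number $k\ge3$ of boxes. The answer is $\Theta(n^{d-1})$ for $3\le k\le 2d-2$, $\Theta(n^{d-1}\log n)$ for $k=2d-1$, and $\Theta(n^d)$ for $k\ge 2d$. All bounds concern the worst-case number of queries of a deterministic learner, with no restriction on running time.

## 1 Introduction

We work in Angluin's model of learning with equivalence queries [1]. A teacher holds a target from a known class $\mathcal C$ of subsets of a finite domain. In each round the learner names a hypothesis $H$. If $H$ is the target, the process ends. Otherwise the teacher returns a *counterexample* (CE), a point on which $H$ and the target differ. A CE is *positive* (PCE) if it lies in the target and *negative* (NCE) if it does not.

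The learner is *proper* if all its hypotheses belong to $\mathcal C$. The *learning complexity* $LC(\mathcal C)$ is the least worst-case number of CE's received by a deterministic proper learner. Only queries are counted in this paper.

Write $[i,j]$ for the set of integers from $i$ to $j$. A *box* is a product of $d$ such intervals, called its *sides*, and it may be empty. Let $UBOX^d_{k,n}$ be the class of unions of $k$ boxes in $[0,n-1]^d$, and let $TWO^d_n=UBOX^d_{2,n}$. The numbers $k$ and $d$ are fixed, and hidden constants may depend on both.

Maass and Turán [14] asked whether $LC(TWO_n^2)=O(\log n)$. Chen and Ameur [11] proved the bound $O(\log^2 n)$ and asked whether it is optimal. Our main result, Theorem 4.7, replaces their bound by the optimal one and extends it to all higher dimensions and, in those dimensions, to any number of boxes.

| dimension | number of boxes | $LC(UBOX^d_{k,n})$ |
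|---|---|---|
| $d=2$ | $k=2$ | $\Theta(\log n)$ |
| $d\ge3$ | $k=2$ | $\Theta(n^{d-2})$ |
| $d\ge3$ | $3\le k\le 2d-2$ | $\Theta(n^{d-1})$ |
| $d\ge3$ | $k=2d-1$ | $\Theta(n^{d-1}\log n)$ |
| $d\ge3$ | $k\ge 2d$ | $\Theta(n^d)$ |

The planar row has a short proof, and the main contribution is the classification for $d\ge3$. The standard general upper bound for proper learning carries a factor $\log n$. We remove this factor for $k\le 2d-2$ by a convex potential argument, and we show that it is necessary for $k=2d-1$. Three or more rectangles in the plane are not treated.

Section 2 reviews earlier work. Section 3 establishes structural facts about unions of boxes. Section 4 gives the algorithms, the lower bounds and the main theorem. Section 5 poses three questions.

## 2 Previous Results

For a single box, Maass and Turán [14] obtained $\Theta(\log n)$ in fixed dimension. Chen and Maass [12] gave a proper learner that uses $O(d^2\log n)$ queries.

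For two rectangles in the plane, Chen [9] gave a proper learner. Chen and Ameur [11] gave a simpler proof, with the bound $O(\log^2 n)$, and theirs is the work closest to ours. If membership queries are also allowed, $TWO_n^d$ is properly learnable with $O(d\log n)$ queries [10].

If hypotheses may lie outside the class, then for fixed $k$ and $d$ a number of equivalence queries polynomial in $\log n$ suffices [4, 7, 15]. The halving algorithm uses only $O(\log n)$. Thus the powers of $n$ in our table are entirely the cost of being proper.

A *sample* is a set of labelled points. It is *inconsistent* with a class if no member of the class agrees with it. The *Helly number* of a class is the least $K$ such that every inconsistent sample has an inconsistent subsample of size at most $K$. This is the strong consistency dimension of Balcázar, Castro, Guijarro and Simon [3], called the dual Helly number in [5]. It was shown in [3] that the number of queries lies between about $K$ and $K\ln|\mathcal C|$. Bounds in terms of the Littlestone dimension appear in [8, 13].

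We borrow several ideas.

- Lemma 3.1 uses the witnesses of Chen and Ameur [11].
- Lemma 4.1 is the argument of [3].
- Lemma 3.4 is a weighted supersaturation inequality for a grid. See [16] for unweighted results of this kind in posets.
- The convexity step in Lemma 4.2 is Bregman's inequality [6].
- Lemma 4.4 refines a grid in response to CE's, as improper learners do [7]. It blames every interval that might be at fault, following Chen and Maass [12].
- Our teachers give CE's that eliminate few targets, as in Angluin [2]. Pinning boxes down with fixed positive and negative points is common in hardness reductions; see for example [17].

## 3 Structural Properties of Unions of Boxes

For a set $Q$ of points, $R(Q)$ is the smallest box containing $Q$. Some subset of at most $2d$ points of $Q$ spans the same box.

The *directions* are the vectors in $\mathcal D=\{\pm e_1,\dots,\pm e_d\}$. A nonempty box $X$ has *extent* $b_X(g)=\max_{x\in X}\langle g,x\rangle$ in direction $g$. We give the empty box extent $-\infty$. Thus $x\notin X$ if and only if $\langle g,x\rangle>b_X(g)$ for some $g$. A *line* is always axis-parallel, so the domain has $dn^{d-1}$ lines.

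For an axis $c$, let $SEP_c$ be the class of unions $A\cup B$ of two boxes such that $A\subseteq\{x_c<t\}$ and $B\subseteq\{x_c\ge t\}$ for some integer $t$.

**Lemma 3.1.** *From a sample $S$ inconsistent with $SEP_c$, one can find an integer $z_c$ and a subsample $S'$ of size at most $4d+2$ with the following property. Whenever a union $A\cup B$ of two boxes agrees with $S'$, both $A$ and $B$ meet the hyperplane $x_c=z_c$. In particular, $SEP_c$ has Helly number at most $4d+2$.*

**Proof.** Let $P$ be the set of positive points of $S$. Call $Q\subseteq P$ *blocked* if $R(Q)$ contains a negative point of $S$. The set $P$ is blocked, since $R(P)\in SEP_c$.

Let $z_c$ be least such that $P\cap\{x_c\le z_c\}$ is blocked. Then $P\cap\{x_c<z_c\}$ is not blocked. Hence $P\cap\{x_c\ge z_c\}$ is blocked, for otherwise the boxes spanned by these last two sets would form a member of $SEP_c$ agreeing with $S$.

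For each of the two blocked sets, put into $S'$ at most $2d$ points spanning its box and one negative point in that box. If $A\cup B$ agrees with $S'$, neither spanning set lies wholly in $A$ or wholly in $B$. So each of $A$ and $B$ meets both $\{x_c\le z_c\}$ and $\{x_c\ge z_c\}$. □

Next we describe two boxes that share a point $z$. For $I\subseteq\mathcal D$ and $\theta:\mathcal D\to[0,n-1]$, define the following subsets of the domain:
$$A(I,\theta)=\{x:\langle g,x-z\rangle\le\theta(g)\text{ for all }g\in I\},$$
$$B(I,\theta)=\{x:\langle g,x-z\rangle\le\theta(g)\text{ for all }g\notin I\}.$$
Put $C(I,\theta)=A(I,\theta)\cup B(I,\theta)$. Let $\mathcal C_I\subseteq TWO_n^d$ consist of the sets $M\cap C(I,\theta)$, where $M$ is any box and $\theta$ is arbitrary.

**Lemma 3.2.** *If $A$ and $B$ are boxes containing $z$, then $A\cup B\in\mathcal C_I$ for some $I$. When $d=2$, each $\mathcal C_I$ has Helly number at most $9$.*

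**Proof.** Take $I=\{g:b_A(g)\le b_B(g)\}$, $\theta(g)=\min(b_A(g),b_B(g))-\langle g,z\rangle$ and $M=R(A\cup B)$. Comparing extents gives $A=M\cap A(I,\theta)$ and $B=M\cap B(I,\theta)$.

Now let $d=2$, and let $S$ be inconsistent with $\mathcal C_I$. Choose a set $P_0$ of at most four positive points such that $M=R(P_0)$ contains all positive points. Any member $M'\cap C(I,\theta)$ that contains $P_0$ coincides with $C(I,\theta)$ on $M$.

A point $x$ has at most two directions $g$ with $\langle g,x-z\rangle>0$. It lies outside $C(I,\theta)$ exactly when

1. one of these directions is in $I$ and another is outside $I$, and
2. $\theta(g)<\langle g,x-z\rangle$ for both of them.

If a negative point in $M$ fails condition 1, then it and $P_0$ form an inconsistent subsample.

Otherwise, let $\theta_0$ be the pointwise largest $\theta$ that satisfies condition 2 for all negative points in $M$. At most four of these points already force $\theta\le\theta_0$. The set $M\cap C(I,\theta_0)$ omits every negative point, so it omits some positive point $y$. Then $P_0$, these negative points and $y$ form an inconsistent subsample. □

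**Lemma 3.3.** *For $k\le 2d-1$, the Helly number of $UBOX^d_{k,n}$ is at most $2d(k+1)n^{d-1}+1$.*

**Proof.** Let $S$ be a minimal inconsistent sample. For each point $x$ of $S$, some union $T_x$ of $k$ boxes errs on $x$ and on no other point of $S$.

Let $x$ be positive. For each box $X$ of $T_x$, choose a direction $g$ with $\langle g,x\rangle>b_X(g)$. Some direction $g'$ is never chosen. The ray from $x$ in direction $-g'$ then avoids $T_x$, so $x$ is the last positive point on its line in that direction. There are at most $2dn^{d-1}$ such points.

If $S$ has negative points, fix one, $x_0$, and let $x$ be another. Some box $X$ of $T_x$ contains both $x$ and a positive point, since otherwise deleting the boxes that contain $x$ would give a union agreeing with $S$. Hence $X$ meets a box $Y$ of $T_{x_0}$.

Since $x\notin Y$, we have $\langle g,x\rangle>b_Y(g)$ for some $g$. On the line through $x$ parallel to $g$, the box $X$ contains every point $y$ with $b_Y(g)<\langle g,y\rangle\le\langle g,x\rangle$. So $x$ is the first negative point on this line beyond $b_Y(g)$. The box $Y$, the direction $g$ and the line determine $x$, which leaves at most $2dkn^{d-1}$ possibilities. □

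The next inequality is what will save the factor $\log n$. A *dyadic interval* is a set $[s2^i,(s+1)2^i-1]$. Pairs of integers are ordered coordinatewise.

**Lemma 3.4.** *Let $f\ge0$ be a function on $[1,a]\times[1,b]$. Call $p$ light if $\sum_{q\ge p}f(q)^{3/2}<1$. Then*
$$\sum_{p\text{ light}}f(p)\le5\sqrt{ab}.$$

**Proof.** Assume $a\le b$. Reverse both coordinates and number them from $0$, so that the sum defining lightness runs over $q\le p$. The light points of each row form an initial segment of $[0,a-1]$. Split this segment, by the binary expansion of its length, into dyadic intervals of distinct lengths.

For a dyadic interval $J$, let $Y_J$ be the set of rows that use $J$. If $Y_J$ is nonempty, then $J\times Y_J$ has a largest point, and that point is light. By Hölder's inequality, the sum of $f$ over $J\times Y_J$ is at most $(|J||Y_J|)^{1/3}$.

There are at most $a/2^i$ intervals $J$ of length $2^i$, and their sets $Y_J$ are disjoint. By concavity they contribute at most $(a/2^i)^{2/3}(2^ib)^{1/3}$. The total is therefore at most
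$$a^{2/3}b^{1/3}\sum_{i\ge0}2^{-i/3}\le5\sqrt{ab}.\qquad\square$$

The lower bounds use small perturbations of a fixed arrangement of boxes in $\mathbb Z^d$. A *face* is a pair $(X,g)$ of a box and a direction. A point $p$ *touches* $(X,g)$ if $p\in X$ and $\langle g,p\rangle=b_X(g)$. In a list of boxes we distinguish three kinds of integer points.

- An *anchor* of $X$ is a point of $X$ that touches no face, such that neither it nor any of its $2d$ orthogonal projections onto the faces of $X$ lies in another box.
- A *corner* is a point that lies in exactly one box and touches at least one face.
- A *crease* is a point that lies in exactly two boxes and touches exactly one face of each, the two faces being on different axes.

A *skeleton* is a list of $k$ boxes, each of which has an anchor.

Fix an integer $m\ge1$ and put $\ell=2m+2$. A *shift* $s$ assigns an integer in $[-m,m]$ to each face. Let $X^s$ be the box with extents $\ell b_X(g)+s(X,g)$, and let $T^s=\bigcup_X X^s$. For $p,y\in\mathbb Z^d$ with $\|y\|_\infty\le m+1$,
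$$\ell p+y\in X^s\iff p\in X\text{ and }\langle g,y\rangle\le s(X,g)\text{ for each face }(X,g)\text{ touched by }p.\tag{1}$$
This holds because a nonzero difference $\ell(\langle g,p\rangle-b_X(g))$ exceeds $2m+1$ in absolute value.

Let $\mathcal F$ be a nonempty set of shifts. A union $H$ of $k$ boxes is *plausible* if
$$\bigcap_{s\in\mathcal F}T^s\subseteq H\subseteq\bigcup_{s\in\mathcal F}T^s.$$
A hypothesis that is not plausible has a CE that is valid for all the targets $T^s$ at once.

**Lemma 3.5.** *The boxes of a plausible $H$ can be indexed as $H_X$, one for each box $X$ of the skeleton, so that the numbers $h(X,g)=b_{H_X}(g)-\ell b_X(g)$ satisfy the following.*

1. *$h\le m$ on every face.*
2. *Let $p\in X$ be a corner touching the set $F$ of faces. Then $h\ge-m$ on $F$, the point $\ell p+\sum_{(X,g)\in F}h(X,g)g$ lies in $H$, and some $s\in\mathcal F$ has $h\le s$ on $F$.*
3. *If $h\ge -m$ on the two faces of a crease, then some $s\in\mathcal F$ has $s\le h$ on both.*

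**Proof.** Let $a$ be the anchor of $X$. By (1), $\ell a$ lies in every $T^s$, and hence in some box $H_X$ of $H$. If $q$ is the projection of $a$ onto $(X,g)$, then $\ell q+(m+1)g$ lies in no $T^s$. This point is on the ray from $\ell a$ in direction $g$, so $h(X,g)\le m$.

Apply (1) to the constant shift $m$. It shows that $H_X$ contains no point $\ell p+y$ with $p\notin X$ and $\|y\|_\infty\le m+1$. In particular, $H_X$ contains no other scaled anchor. So the $k$ boxes $H_X$ are distinct, and they are all the boxes of $H$.

For a corner $p$, the point $\ell p-m\sum_{(X,g)\in F}g$ lies in every $T^s$, and only $H_X$ can cover it. Hence $h\ge-m$ on $F$. Moving this point out to the corresponding faces of $H_X$ gives the point in statement 2. That point lies in some $T^s$, and (1) gives $h\le s$ on $F$.

For a crease $p$ with faces $(X,g)$ and $(Y,g')$, the point
$$\ell p+(h(X,g)+1)g+(h(Y,g')+1)g'$$
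lies outside $H$. It therefore lies outside some $T^s$, and (1) gives statement 3. □

Call a corner or crease *balanced* if the sum of $s$ over the faces it touches is the same for all $s\in\mathcal F$. At a balanced corner, the sum of $h$ is at most this common value. At a balanced crease whose faces are also touched by corners, the sum of $h$ is at least this value.

A *chain* is a sequence of faces $F_1,\dots,F_{2j}$ in which $\{F_i,F_{i+1}\}$ is the set of faces touched by a corner for odd $i$, and by a crease for even $i$. Suppose all these points are balanced. Adding the corner inequalities and subtracting the crease inequalities gives
$$h(F_1)+h(F_{2j})\le s(F_1)+s(F_{2j})\qquad(s\in\mathcal F).\tag{2}$$

## 4 Learning Unions of Boxes Using Equivalence Queries

For the upper bounds we may assume that $n$ is a power of two. Indeed, a learner for a larger domain can be run on a smaller one. If its hypothesis contains a point outside the smaller domain, we return that point as an NCE without asking the teacher.

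**Lemma 4.1** (after [3]). *Let $\mathcal C$ have Helly number at most $K$, where $K\ge2$. For any target, whether or not it is in $\mathcal C$, at most $K\ln|\mathcal C|+1$ queries from $\mathcal C$ either identify the target or produce a sample inconsistent with $\mathcal C$.*

**Proof.** Let $V\ne\emptyset$ be the set of members that agree with all CE's so far. Let $S$ consist of the labelled points on which more than $(1-1/K)|V|$ members of $V$ agree. Any $K$ points of $S$ agree with a common member of $V$. Hence some $H\in\mathcal C$ agrees with all of $S$.

Query $H$. The labelled CE is not in $S$, so at most $(1-1/K)|V|$ members survive. After more than $K\ln|\mathcal C|$ such rounds, $V$ is empty. □

We now give a finer rule for choosing hypotheses. A *chart* consists of

- two axes, with an interval on each, of lengths $a$ and $b$, each counted from a specified end;
- a box on the other $d-2$ axes, called the *base*.

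Its *size* is $\sqrt{ab}$. For $p\in[1,a]\times[1,b]$, the *piece* $p$ is the product of the base with the first $p_1$ points of the first interval and the first $p_2$ points of the second. If $q\ge p$, then piece $q$ contains piece $p$.

Suppose we have a finite set of *candidates* $v$, each describing a set $C_v$. Suppose also that there are finitely many *types*, each with its own finite family of charts. Charts of different types are regarded as distinct. Each candidate *marks* at most one piece of each type. A type is either *inner*, in which case every piece marked by $v$ lies in $C_v$, or *outer*, in which case every piece marked by $v$ is disjoint from $C_v$.

The learner maintains a nonempty set $V$ of candidates, which can only shrink. At the start of each round some charts are declared *open*, and the learner then selects $v\in V$. The round is a *hit* if

- the CE $x$ is misclassified by $C_v$,
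- $x$ lies in a piece that $v$ marks in an open chart, and
- all candidates that misclassify $x$ are deleted from $V$.

A hit at piece $p$ deletes every candidate that marks a piece $q\ge p$ of the same chart.

**Lemma 4.2.** *Suppose that in every round the open charts of type $\tau$ have total size at most a given number $K_\tau>0$. Then the candidates can be selected so that there are at most $18\big(\sum_\tau\sqrt{K_\tau}\big)^2$ hits.*

**Proof.** Put $\sigma=\sum_\tau\sqrt{K_\tau}$ and $\beta_\tau=6\sigma\sqrt{K_\tau}$. Define
$$\varphi(y)=\tfrac23y^{3/2}\quad(0\le y\le1),\qquad \varphi(y)=y-\tfrac13\quad(y\ge1).$$
This function is convex and continuously differentiable. It satisfies $0\le\varphi(y)\le y$ and
$$y\varphi'(y)-\varphi(y)=\tfrac13\min(y,1)^{3/2}.\tag{3}$$

For a probability distribution $\mu$ on the candidates and a piece $p$ of type $\tau$, put
$$f_\mu(p)=\beta_\tau\,\mu\{v:v\text{ marks }p\},\qquad \Psi(\mu)=\sum_p\varphi(f_\mu(p)).$$
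The sum runs over the pieces of all charts, open or not. We have $0\le\Psi\le\sum_\tau\beta_\tau=6\sigma^2$.

In each round, take a distribution $\mu$ that minimizes $\Psi$ among those supported on $V$. Apply Lemma 3.4 to $f=f_\mu$ on each open chart. The candidates that mark a light piece of an open chart have total probability at most $\sum_\tau5K_\tau/\beta_\tau=5/6$. Select a candidate in $V$ that marks no such piece.

Let $\tilde\mu$ be the minimizer in the next round, and put $\tilde f=f_{\tilde\mu}$. Since $\tilde\mu$ is also supported on the present $V$, the minimality of $\mu$ gives
$$\sum_q\varphi'(f(q))(\tilde f(q)-f(q))\ge0.$$
Therefore
$$\Psi(\tilde\mu)-\Psi(\mu)\ge\sum_q\Big[\varphi(\tilde f(q))-\varphi(f(q))-\varphi'(f(q))(\tilde f(q)-f(q))\Big].$$
Each bracket is nonnegative by convexity.

After a hit at $p$, we have $\tilde f(q)=0$ for all $q\ge p$ in that chart. By (3), these brackets sum to $\frac13\sum_{q\ge p}\min(f(q),1)^{3/2}$. This is at least $1/3$, because $p$ is not light. So the minimum of $\Psi$ never decreases, and each hit raises it by at least $1/3$. There are at most $18\sigma^2$ hits. □

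To apply the lemma, we cut boxes into dyadic blocks. An interval is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. Taking products splits an $s$-dimensional box into *blocks*.

The *label* $\lambda$ of a block records, for each axis, the length of its side and whether that side is the first or second subinterval of that length. A box has at most one block with each label. Write $|\lambda|$ for the volume of a block with label $\lambda$. At most $n^s/|\lambda|$ sets can occur as such a block, and
$$\sum_\lambda|\lambda|^{-1/2}\le\Big(2\sum_{i\ge0}2^{-i/2}\Big)^s\le7^s.\tag{4}$$
For $s=0$ there is one label, of volume $1$.

**Lemma 4.3.** *$LC(TWO_n^2)=O(\log n)$, and $LC(TWO_n^d)=O(n^{d-2})$ for $d\ge3$.*

**Proof.** Let the target be $A\cup B$. For each axis $c$, run the learner of Lemma 4.1 on $SEP_c$. By Lemma 3.1, after $O(\log n)$ queries we have either identified the target or found a point $z=(z_1,\dots,z_d)$ in $A\cap B$.

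If $d=2$, now run the same learner on each of the sixteen classes $\mathcal C_I$. By Lemma 3.2 this identifies the target within $O(\log n)$ queries.

Let $d\ge3$. By Lemma 3.2 the target has the form $M^*\cap C(I^*,\theta^*)$. The candidates are all pairs $v=(I,\theta)$, with $C_v=C(I,\theta)$. The learner keeps the box $M\subseteq M^*$ spanned by $z$ and the PCE's, and repeats the following steps.

> Select $v$ by Lemma 4.2 and query $M\cap C_v$. If the CE lies outside $M$, enlarge $M$. If it lies inside $M$, delete all candidates that misclassify it.

Every hypothesis is a union of two boxes, and $(I^*,\theta^*)$ is never deleted. A CE outside $M$ is positive, so there are at most $dn$ of them. We now define the types. All charts are always open.

*Outer types.* There is one for each ordered pair $(g,g')$ of directions on different axes. A candidate with $g\in I$ and $g'\notin I$ marks
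$$\{x:\langle g,x-z\rangle>\theta(g),\ \langle g',x-z\rangle>\theta(g')\}$$
if this set is nonempty. These sets are pieces of a single chart of size $n$, so we take $K_\tau=n$.

A point outside $C_v$ violates the constraint of some $g\in I$ and that of some $g'\notin I$. Since $\theta\ge0$, these two directions are not opposite. Hence every PCE in $M$ is a hit.

*Inner types.* For a set $\Omega$ of directions, one on each axis, define the orthant
$$O_\Omega=\{x:\langle g,x-z\rangle\ge0\text{ for all }g\in\Omega\}.$$
For each axis $c$, fix two other axes $c',c''$. There is one type for each triple $(\Omega,c,\lambda)$, where $\lambda$ is a label on the remaining $d-3$ axes.

Suppose that $A(I,\theta)\cap O_\Omega$ has the same side on axis $c$ as $O_\Omega$, and that its projection on the remaining $d-3$ axes has a block with label $\lambda$. Then the candidate marks the part of $A(I,\theta)\cap O_\Omega$ lying over that block.

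The chart uses the sides of $O_\Omega$ on $c'$ and $c''$, counted from $z$. Its base is the product of the block with the side of $O_\Omega$ on $c$. Thus we may take $K_\tau=n^{d-2}/|\lambda|$. Define a second family of types in the same way for $B(I,\theta)$.

Consider an NCE $x$, say $x\in A(I,\theta)\cap O_\Omega$; the case of $B(I,\theta)$ is symmetric. If some $g\in\Omega$ lies outside $I$, then $A(I,\theta)\cap O_\Omega$ has the full side of $O_\Omega$ on the axis of $g$, and the round is a hit. Otherwise $\Omega\subseteq I$. Then $O_\Omega\subseteq B(I,\theta')$ for every $\theta'$, so all candidates with this $I$ are deleted. That happens at most $4^d$ times.

By (4), $\sum_\tau\sqrt{K_\tau}=O(n^{1/2}+n^{(d-2)/2})$. Lemma 4.2 bounds the number of hits by $O(n^{d-2})$. □

With more boxes, the learner need not know a point in each of them. We use a slowly refined grid instead.

**Lemma 4.4.** *For $d\ge3$ and $k\le2d-2$, $LC(UBOX^d_{k,n})=O(n^{d-1})$.*

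**Proof.** The candidates are the $k$-tuples $v=(X_1,\dots,X_k)$ of boxes, with $C_v=\bigcup_i X_i$. The set $V$ consists of those that agree with all CE's so far. The proof has three parts.

*Part 1: The algorithm.* A dyadic interval has *level* $j$ if its length is $n/2^j$. On each axis the learner keeps a partition into dyadic intervals, initially the single interval $[0,n-1]$. Intervals collect tokens. An interval of level $j<\log_2 n$ is replaced by its two halves, which start without tokens, as soon as it has
$$\kappa_j=\lceil n^{d-1}/(j+1)^2\rceil$$
tokens. Products of current intervals are *cells*. Let $G$ be the union of the cells that contain a PCE received so far.

A box is *wide* if at least two of its sides meet more than one interval of their partitions. Otherwise it is *thin*.

In each round the learner selects $v$ by Lemma 4.2, using the types of Part 3. It keeps the wide boxes of $v$, replaces each thin box $X$ by $R(X\cap G)$, and queries the union.

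Suppose it receives an NCE $x\in R(X\cap G)$ for a thin box $X$. All sides of $X$, except possibly the side on one axis $c$, lie within single intervals. So the line through $x$ along $c$ contains points $y,y'\in X\cap G$ with $x$ weakly between them. The learner gives one token to each interval that is a side of the cell of $y$ or of $y'$. We call this a *token round*. No other round gives tokens.

*Part 2: The grid stays small.* This part holds however $v\in V$ is selected. Fix $k$ boxes whose union is the target. Call an interval on an axis *critical* if it contains both a point inside and a point outside the corresponding side of one of these boxes. Each axis has at most $2k$ critical dyadic intervals per level. Since $\sum_j\kappa_j\le3n^{d-1}$, at most $6dkn^{d-1}$ rounds give a token to a critical interval.

In any other token round, the target is constant on the cells of $y$ and $y'$. Both cells contain PCE's, so $y$ and $y'$ belong to the target. The maximal run of non-target points around $x$ on the line therefore lies between $y$ and $y'$, and hence inside $X$. Since $v\in V$, the point $x$ is the first NCE in this run.

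A line has fewer than $k$ runs that are bounded by target points at both ends. So there are at most $7dkn^{d-1}$ token rounds in all.

Each token round gives at most two tokens per axis. The number of intervals of level $j$ ever halved on an axis is thus at most
$$N_j=14dk(j+1)^2.\tag{5}$$
In particular, only $O(\log^{3d}n)$ cells ever exist.

A PCE that lies in $C_v$ must lie in a thin box and outside $G$. It is then the first PCE in its cell. Such rounds number $O(\log^{3d}n)$.

*Part 3: The remaining rounds.* These give either a PCE outside $C_v$ or an NCE in a wide box.

For $\gamma=(g_1,\dots,g_k)\in\mathcal D^k$, let
$$E_\gamma(v)=\{x:\langle g_i,x\rangle>b_{X_i}(g_i)\text{ for all }i\}.$$
These sets are boxes, and their union is the complement of $C_v$. If $g$ does not occur in $\gamma$, then a nonempty $E_\gamma(v)$ reaches the boundary of the domain in direction $-g$. Since $k\le2d-2$, at least two directions do not occur in $\gamma$.

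If the only missing directions are $\pm e_c$, then $E_\gamma(v)$ is a union of whole lines along $c$. A PCE in it is the first PCE on its line. This happens at most $dn^{d-1}$ times.

For every other $\gamma$, fix two missing directions $g,g'$ on different axes. Introduce an outer type $(\gamma,\lambda)$ for each label $\lambda$ on the other $d-2$ axes. A candidate marks the part of $E_\gamma(v)$ over the block with label $\lambda$ of its projection on those axes, if there is such a block.

The charts use the full intervals on the axes of $g$ and $g'$, counted from the ends to which $-g$ and $-g'$ point. They are always open, and we take $K_\tau=n^{d-1}/|\lambda|$. Every remaining PCE is now a hit.

Finally, consider a box $X_i$ whose sides on two axes $c<c'$ have at least two points each. Let $J,J'$ be the smallest dyadic intervals containing these sides, and let $j,j'$ be their levels. Each side meets each half of its dyadic interval in a nonempty initial segment, counted outward from the midpoint.

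Cut $X_i$ at the two midpoints, and cut its projection on the other $d-2$ axes into blocks. Each resulting part is a piece of the chart formed by a half of $J$, a half of $J'$ and a block. The candidate marks this piece. Its type is inner and records $i,c,c',j,j'$, whether each half is the lower or the upper one, and the label $\lambda$ of the block.

Such a chart is open when both $J$ and $J'$ have been halved. By (5) we may take
$$K_\tau=N_jN_{j'}\,2^{-(j+j')/2}\,n^{d-1}/|\lambda|.$$
If a side meets two intervals of the current partition, then the smallest dyadic interval containing it has been halved. So every NCE in a wide box is a hit.

The series $\sum_j(j+1)2^{-j/4}$ converges. Together with (4), this gives $\sum_\tau\sqrt{K_\tau}=O(n^{(d-1)/2})$. By Lemma 4.2 there are $O(n^{d-1})$ hits. □

We turn to the lower bounds. For a fixed skeleton, all points used below fit in a cube of side $O(m)$. We choose $m=\Theta(n)$ and translate that cube into the domain.

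The targets are the sets $T^s$ with $s\in\mathcal F$, and every shift value not specified is $0$. The teacher answers a hypothesis that is not plausible without eliminating any target, so only plausible hypotheses need attention.

A skeleton can be padded with distant, pairwise disjoint translates of $[-1,1]^d$, anchored at their centres. By Lemma 3.5 the corresponding boxes of a plausible hypothesis stay away from the rest of the construction. Each lower bound below therefore also holds for every larger fixed $k$.

**Lemma 4.5.** *Let $d\ge3$. Then $LC(TWO_n^d)=\Omega(n^{d-2})$, and $LC(UBOX^d_{k,n})=\Omega(n^{d-1})$ for $k\ge3$.*

**Proof.** Put
$$A=[-4,2]^{d-1}\times[-2,4],\qquad B=-A,\qquad Z=[-1,1]^{d-1}\times[-6,6].$$
The points $(-3,\dots,-3,3)$, $(3,\dots,3,-3)$ and $5e_d$ are anchors of $A$, $B$ and $Z$. For the first two, note that a projection leaves at least one of the first $d-1\ge2$ coordinates unchanged.

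For $k=2$, use the skeleton $A,B$, and put $r=d-1$ and $p=(2,\dots,2,3)$. For $k=3$, use $A,B,Z$, and put $r=d$ and $p=(2,\dots,2,4)$. In both cases $p$ is a corner touching the faces $(A,e_i)$ for $i\le r$, and $-p$ is a corner touching the faces $(B,-e_i)$ for $i\le r$.

Let $i\mapsto i'$ be the cyclic shift of $[1,d-1]$; it has no fixed point. For $i<d$, the point $2e_i-2e_{i'}$ is a crease with faces $(A,e_i)$ and $(B,-e_{i'})$. When $k=3$ we also use three further points.

| point | kind | faces touched |
|---|---|---|
| $e_1+4e_d$ | crease | $(A,e_d),\ (Z,e_1)$ |
| $e_1+e_2+5e_d$ | corner | $(Z,e_1),\ (Z,e_2)$ |
| $e_2-4e_d$ | crease | $(Z,e_2),\ (B,-e_d)$ |

The family $\mathcal F$ has one shift for each $t\in[-m,m]^r$ with $\sum_i t_i=0$. For $i<d$, put $s(A,e_i)=t_i$ and $s(B,-e_{i'})=-t_i$. When $k=3$, also put
$$s(A,e_d)=s(Z,e_2)=t_d,\qquad s(Z,e_1)=s(B,-e_d)=-t_d.$$
All the listed corners and creases are balanced with sum $0$, and $|\mathcal F|=\Omega(m^{r-1})$.

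Let $H$ be plausible. The creases give $h(A,e_i)+h(B,-e_{i'})\ge0$ for $i<d$. When $k=3$, the three points of the table give $h(A,e_d)+h(B,-e_d)\ge0$. The corner $-p$ gives $\sum_{i\le r}h(B,-e_i)\le0$. Hence
$$\sum_{i\le r}h(A,e_i)\ge0.$$

By Lemma 3.5 at $p$, some $t$ with sum $0$ satisfies $h(A,e_i)\le t_i$ for all $i\le r$. Equality must hold throughout, so $\ell p+\sum_i t_ie_i\in H$.

By (1), this point lies in the target with parameter $t'$ only if $t\le t'$. Since both vectors have sum $0$, that means $t'=t$. The teacher returns the point as an NCE and eliminates at most one target. It can do so as long as two targets remain, which forces $|\mathcal F|-1$ CE's. □

In the last construction, $2d$ boxes surround a hidden hole consisting of one point. With one box fewer, they surround a hidden line, which is plugged at a hidden height.

**Lemma 4.6.** *Let $d\ge3$. Then $LC(UBOX^d_{2d-1,n})=\Omega(n^{d-1}\log n)$, and $LC(UBOX^d_{k,n})=\Omega(n^d)$ for $k\ge2d$.*

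**Proof.** Put $r=d$ if $k=2d$, and $r=d-1$ if $k=2d-1$. The index $i$ ranges over $[1,r]$, and $i\pm1$ is read cyclically in this range. The proof has four parts.

*Part 1: The skeleton.* Let $u_i=e_{i+1}$. If $r\ge3$, let $w_i=-e_{i-1}$. If $r=2$, let $w_1=e_d$ and $w_2=-e_d$. In both cases $e_i,u_i,w_i$ lie on three different axes, and the $2r$ directions $u_i,w_i$ are distinct.

Define boxes $L_i$ and $U_i$ whose extents are all $4$, with the following exceptions.

- $L_i$ has extent $0$ in $e_i$, extent $12$ in $-e_i$, and extent $6$ in $u_i$ and in $w_i$.
- $U_i$ has extent $0$ in $-e_i$, extent $12$ in $e_i$, extent $8$ in $u_i$, and extent $2$ in $w_{i-1}$.
- $L_2$ has extent $6$ in $-e_1$. For $r\ge3$ this is already so.

If $r=d-1$, add the box $W=[-14,1]^2\times[-1,1]^{d-2}$.

Fix $i$, and write $e,u,w$ for $e_i,u_i,w_i$. Only the following three boxes have extent greater than $4$ in direction $u$.

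| box | extent in $e$ | in $-e$ | in $u$ | in $w$ |
|---|---|---|---|---|
| $L_i$ | 0 | 12 | 6 | 6 |
| $U_i$ | 12 | 0 | 8 | 4 |
| $U_{i+1}$ | at least 4 | 4 | 12 | 2 |

We claim that $-10e+5u+5w$ is an anchor of $L_i$ and that $10e+7u+3w$ is an anchor of $U_i$. Their projections onto the faces of extent $0$ are $5u+5w$ and $7u+3w$. By the table, neither lies in a second box.

The two points and their other projections have $|x_i|\ge10$, which excludes the other boxes $L_j$ and $U_j$. They also have three coordinates of absolute value at least $2$, which excludes $W$. This proves the claim.

The point $-13e_1-13e_2$ is an anchor of $W$, because each of its projections keeps a coordinate equal to $-13$.

*Part 2: The chains.* Each point in the next table has coordinate greater than $4$ in direction $u$, so it can be checked against the preceding table. Together these points give a chain of six faces from $(L_i,e)$ to $(U_i,-e)$.

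| point | kind | faces touched |
|---|---|---|
| $6u+5w$ | corner | $(L_i,e),\ (L_i,u)$ |
| $6u-4e$ | crease | $(L_i,u),\ (U_{i+1},-e)$ |
| $10u-4e+2w$ | corner | $(U_{i+1},-e),\ (U_{i+1},w)$ |
| $8u+e+2w$ | crease | $(U_{i+1},w),\ (U_i,u)$ |
| $8u+3w$ | corner | $(U_i,u),\ (U_i,-e)$ |

If $r=d-1$, there is also a chain of eight faces from $(W,e_d)$ to $(W,-e_d)$.

| point | kind | faces touched |
|---|---|---|
| $-13e_1+e_2+e_d$ | corner | $(W,e_d),\ (W,e_2)$ |
| $-12e_1+e_2$ | crease | $(W,e_2),\ (L_1,-e_1)$ |
| $-12e_1-4e_2+3e_d$ | corner | $(L_1,-e_1),\ (L_1,-e_2)$ |
| $-6e_1-4e_2+3e_d$ | crease | $(L_1,-e_2),\ (L_2,-e_1)$ |
| $-6e_1-12e_2+3e_d$ | corner | $(L_2,-e_1),\ (L_2,-e_2)$ |
| $e_1-12e_2$ | crease | $(L_2,-e_2),\ (W,e_1)$ |
| $e_1-13e_2-e_d$ | corner | $(W,e_1),\ (W,-e_d)$ |

To check it, note that only $W,L_1,L_2$ have extent at least $6$ in $-e_1$, their extents being $14,12,6$. Only $W$ and $L_2$ have extent at least $12$ in $-e_2$. Also, $L_1$ has extent $4$ in $-e_2$, and both $L_1$ and $L_2$ have extent at least $4$ in $e_d$.

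No face is used twice. The six-face chains use the faces $e_i,u_i$ of $L_i$ and the four distinct faces $-e_i,u_i,-e_{i-1},w_{i-1}$ of $U_i$. The last chain uses only faces of $W$ and faces of $L_1,L_2$ in negative directions.

*Part 3: The targets.* There is one shift for each $t\in[-m+1,m-1]^d$. Along the $i$-th six-face chain, its values are
$$t_i-1,\ -t_i,\ t_i,\ -t_i,\ t_i,\ -t_i-1.$$
Along the eight-face chain, if present, they are $t_d,-t_d,\dots,t_d,-t_d$. All the listed corners and creases are balanced.

Let $H$ be plausible. By (2),
$$h(L_i,e_i)+h(U_i,-e_i)\le-2.$$
Put $y_i=h(L_i,e_i)+1$ for $i\le r$, so that $|y_i|\le m+1$. No point with $i$-th coordinate $y_i$ lies in $H_{L_i}$ or in $H_{U_i}$.

*Part 4: The counterexamples.* Suppose first that $r=d$. Then $y=(y_1,\dots,y_d)$ lies outside $H$. The origin lies in all $2d$ boxes of the skeleton and touches only their faces of extent $0$. By (1), $y$ belongs to the target with parameter $t$ exactly when $y\ne t$. Returning $y$ as a PCE eliminates at most one target. This forces $(2m-1)^d-1$ CE's.

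Suppose now that $r=d-1$. Put $y_d=h(W,e_d)\in[-m,m]$. By (2), $h(W,-e_d)\le-y_d$. Hence both of the points
$$x^+=\ell e_d+(y+e_d),\qquad x^-=-\ell e_d+(y-e_d)$$
lie outside $H$.

Group the targets according to $(t_1,\dots,t_{d-1})$, and apply (1) at $p=\pm e_d$. Every target outside the group $(y_1,\dots,y_{d-1})$ contains both points. A target in that group contains $x^+$ if and only if $t_d>y_d$, and it contains $x^-$ if and only if $t_d<y_d$.

If that group has $N$ surviving targets, the teacher returns whichever of the two PCE's leaves at least $(N-1)/2$ of them. So the sum of $\log_2(N+1)$ over all groups falls by at most $1$ in each round. Its initial value is $(2m-1)^{d-1}\log_2(2m)$, and some target survives as long as it is positive. This forces $\Omega(m^{d-1}\log m)$ CE's. □

**Theorem 4.7.** *$LC(TWO_n^2)=\Theta(\log n)$. For all fixed $d\ge3$ and $k\ge2$, as $n\to\infty$,*
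$$LC(UBOX^d_{k,n})=\begin{cases}\Theta(n^{d-2})&\text{if }k=2,\\ \Theta(n^{d-1})&\text{if }3\le k\le2d-2,\\ \Theta(n^{d-1}\log n)&\text{if }k=2d-1,\\ \Theta(n^d)&\text{if }k\ge2d.\end{cases}$$

**Proof.** Lemma 4.3 gives the upper bounds for $k=2$, and Lemma 4.4 gives them for $3\le k\le2d-2$. For $k=2d-1$, combine Lemmas 3.3 and 4.1 with $\ln|UBOX^d_{k,n}|=O(\log n)$. For $k\ge2d$, a learner whose hypotheses agree with all earlier CE's never receives the same point twice, so it receives at most $n^d$ CE's.

Lemmas 4.5 and 4.6 give the lower bounds for $d\ge3$. In the plane, $\Omega(\log n)$ CE's are needed already for a single rectangle, even with arbitrary hypotheses [14]. □

## 5 Open Problems

Our lower bounds use three different axes. What is the exact order of $LC(UBOX^2_{k,n})$ as the fixed number $k$ varies, and which growth rates occur in the plane?

We have not optimized the dependence on $k$ and $d$, and the constants in Lemmas 4.3 and 4.4 are at least exponential in $d$. What is the learning complexity when $k$ or $d$ grows with $n$?

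The rule of Lemma 4.2 solves a convex program with one variable for each surviving candidate. Can the bounds of Theorem 4.7 for $d\ge3$ be attained by a learner whose total running time is nearly linear in those bounds?
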